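\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{Sharp Periodic-Sampling Thresholds for Heavy-traffic Optimality\\
with Unknown Service Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

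\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time system with a fixed number $n\ge2$ of heterogeneous single server queues, bounded i.i.d.\ arrivals and services, and capacity slack $\epsilon$. The dispatcher does not know the service rates. It reads the queue lengths once every $T$ time slots, and carries $B$ bits of memory from one sampling cycle to the next. We determine, up to constant factors, the smallest worst-case excess of the mean total queue length over that of a pooled server. For large $T$ it is
\[
\cR=\sqrt T\,N^{2/3}(\log N)^{1/6},\qquad\text{where } N=2+2^{-B/(n-1)}\sqrt T,
\]
as long as $\epsilon\cR\le1$. Heavy-traffic delay optimality is achievable if and only if $\epsilon\cR\to0$. With no memory, this means $T\in o\big(\epsilon^{-6/5}(\log(1/\epsilon))^{-1/5}\big)$. With $(n-1)\log_2(1/\epsilon)$ bits it means $T\in o(\epsilon^{-2})$, and further memory does not help. The upper bound is attained by a throughput optimal policy that stores digits of the unknown rates in the queue lengths themselves. The lower bound applies to all policies in the model, already for Bernoulli services with rates in any fixed small neighborhood.
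\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A dispatcher that feeds parallel servers learns their queue lengths through messages, and messages are costly. The simplest way to save them is to read all the queues once every $T$ time slots, and to work from the same reading in between. This is especially attractive in heavy traffic, where the capacity slack $\epsilon$ is small and the queues are of order $1/\epsilon$. The goal in that regime is delay optimality: the mean total queue length should agree, to first order, with that of a single server having the combined capacity. In this paper we determine how large $T$ can be when the service rates are unknown, and how the answer depends on the memory of the dispatcher.

Our starting point is the work of Luo and Zubeldia \cite{LZ1}. Their policy $k$-SLQ-$d$ samples the queues every $T=k(n-d)$ slots and runs Round-Robin over all but the $d$ longest ones. It uses neither the service rates nor earlier samples. For suitable $d$, they prove delay optimality when $T\in o(\epsilon^{-1/2})$, and state space collapse when $T\in o(\epsilon^{-1})$. They later obtained the same range $o(\epsilon^{-1/2})$ for a general family of policies based on the order of the queues \cite{LZ2}. The underlying idea is that long queues change little between samples, and this reasoning ends at $T$ of order $1/\epsilon$. These papers give no converse for the sampling period. It therefore remained unclear whether $1/\epsilon$ is a real barrier, and how much memory would be needed to cross it.

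Periodically updated queue information was studied by Mitzenmacher \cite{Mit}, and Dahlin \cite{Dah} proposed to spread each period's arrivals so as to level the queues. Sufficient conditions for heavy-traffic optimality with limited information appear in \cite{AKM,ZSW}. For homogeneous servers, Banerjee, Budhiraja and Estevez \cite{BBE} show that informed routing of a fraction of order $\epsilon$ of the jobs brings the delay within a constant factor of the optimum. Mendelson and Kuang \cite{MK} emulate the queues at the dispatcher using the mean service times. They prove diffusion-scale optimality at message rates that correspond to $\omega(\epsilon)$ per job. They also show that an approximation error $x$ needs a message rate of only $O(x^{-2})$, which points to the scale $T\approx\epsilon^{-2}$ when the rates are known. Unknown rates can be learned online if memory is not restricted; see, e.g., \cite{KSSW}. Tradeoffs between memory and messages were developed by Gamarnik, Tsitsiklis and Zubeldia, for vanishing delay with many servers \cite{GTZ1,GTZ2} and for stability with unknown rates \cite{GTZ3}. We know of no earlier matching bounds that relate sampling period, memory, and heavy-traffic delay under unknown rates.

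\subsection{Our contribution}

Our results rest on two observations.
\begin{itemize}
\item[(i)] Over one cycle, randomness moves a queue by about $\sqrt T$, whereas ignorance of its service rate moves it by about $T$. The main obstacle to rare sampling is thus remembering the rates.
\item[(ii)] The queue lengths can do the remembering. One cycle can distinguish about $\sqrt T$ values of a rate, that is, three digits in base $T^{1/6}$. We arrange for the queues to alternate between two positions, each of which displays two of the three digits. This takes a range of only $(T^{1/6})^2\sqrt T=T^{5/6}$.
\end{itemize}
For a fixed number of servers, bounded i.i.d.\ arrivals and services, and periodic sampling with large $T$, we prove the following. Here $\cR$ is the quantity in the abstract.
\begin{enumerate}
\item We introduce the Store-in-the-Queues (SIQ) policy. It is throughput optimal, and its excess queue length is $O(\cR)$ for all $\epsilon\le T^{-1/2}$. It does not use the service rates, the arrival rate, or $\epsilon$.
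\item Every policy with period $T$ and $B$ bits has excess $\Omega(\min\{\cR,1/\epsilon\})$ for most Bernoulli service rates in any fixed neighborhood, even if it knows the arrival distribution and $\epsilon$.
\item Hence delay optimality is achievable exactly when $\epsilon\cR\to0$. Without memory, the threshold for $T$ is $\epsilon^{-6/5}(\log(1/\epsilon))^{-1/5}$. The exponent rises linearly from $6/5$ to $2$ as the memory grows to $(n-1)\log_2(1/\epsilon)$ bits.
\item Policies that use only the order of the queues, including $k$-SLQ-$d$, need $T\in o(1/\epsilon)$. So $1/\epsilon$ is a barrier for those policies, but not for memoryless policies in general.
\end{enumerate}
We use the steady-state drift method of \cite{ES} to express the excess in terms of unused service. Using the controlled state to pass information to a later decision goes back to Witsenhausen \cite{Wit}, and the power of quantization for that purpose was shown by Mitter and Sahai \cite{MS}. The new ingredients here are a code that renews itself in every cycle, and a counting argument over pairs of consecutive samples which shows that no policy does better.

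\subsection{Basic notations}

Vectors are in bold, $[n]=\{1,\dots,n\}$, $\bv 1$ is the vector of ones, and $\bv 1_i$ is the $i$-th unit vector. For $\bv x\in\mathbb R^n$ we write
\[
x_\Sigma=\sum_i x_i,\quad \bar x=\frac{x_\Sigma}{n},\quad \bv x_\perp=\bv x-\bar x\bv 1,\quad
\spr(\bv x)=\max_i x_i-\min_i x_i,\quad H(\bv x)=\max_i x_i-\bar x .
\]
Note that $H(\bv x)\le\spr(\bv x)\le nH(\bv x)$. For a sequence $Z$ we put $Z[s,t)=\sum_{s\le r<t}Z(r)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, $T$ or $B$.

\section{Queueing model and new dispatching policy}

\subsection{Discrete-time queueing model}

We use the model of \cite{LZ1} with a fixed number $n\ge2$ of servers. In slot $t$, a batch of $A(t)$ jobs arrives and is sent to one queue $I(t)$. Then server $i$ can complete up to $S_i(t)$ jobs. Thus
\[
\bv Q(t+1)=\big[\bv Q(t)+A(t)\bv 1_{I(t)}-\bv S(t)\big]^+=\bv Q(t)+A(t)\bv 1_{I(t)}-\bv S(t)+\bv U(t),
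\]
where $\bv U(t)$ is the unused service. The sequences $A,S_1,\dots,S_n$ are independent, and each is i.i.d.\ with values in $\ZZ_+$. Their means are $\lambda>0$ and $\mu_1,\dots,\mu_n$. We put
\[
\epsilon=\mu_\Sigma-\lambda>0,\qquad W(t)=Q_\Sigma(t),\qquad \xi(t)=A(t)-S_\Sigma(t),\qquad \sigma^2=\operatorname{Var}(\xi(t)).
\]
Fix positive constants $A_{\max},S_{\max},\mu_{\min},\sigma_{\min}$. Together with $n$, we call them the \emph{model bounds}. A system is \emph{admissible} if $A(t)\le A_{\max}$, $S_i(t)\le S_{\max}$, $\mu_i\ge\mu_{\min}$ and $\sigma\ge\sigma_{\min}$.

\subsection{Communication overhead and memory}

Cycle $r$ consists of the slots $rT,\dots,(r+1)T-1$. A \emph{$(T,B)$-policy} has a memory $m_r$ with at most $2^B$ possible values. We allow $B=\infty$, meaning countably many values. At the start of cycle $r$ the dispatcher sees the state
\[
X_r=(\bv Q(rT),m_r)
\]
and draws a fresh random seed. Each dispatching decision is an arbitrary function of $X_r$, the seed, and the sequence of arrivals in the cycle so far. The next memory $m_{r+1}$ is an arbitrary function of the same data at the end of the cycle. These functions are the same in every cycle.

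Such a policy exchanges $2n/T$ messages per slot. Note that $B$ counts only what is carried \emph{between} cycles: the current sample can be consulted throughout its own cycle. For example, $k$-SLQ-$d$ is a $(k(n-d),0)$-policy.

A \emph{steady state} is any stationary distribution of the Markov chain $\{X_r\}$. Its \emph{excess queue length} is
\[
\cE=\frac1T\sum_{t=0}^{T-1}\EE[W(t)]-\frac{\sigma^2}{2\epsilon}.
\]
The pooled single server queue has mean length $\sigma^2/(2\epsilon)+O(1)$, and $\cE\ge-C$ under every policy (see \cite{ES} or Lemma~\ref{lem:id}). A family of policies indexed by $\epsilon$ is \emph{heavy-traffic delay optimal} if it has steady states with $\epsilon\cE\to0$ as $\epsilon\to0$. Throughout, we write
\begin{equation}\label{eq:R}
\bth=T\bmu,\qquad L=2^{B/(n-1)},\qquad N=2+\frac{\sqrt T}{L},\qquad \cR=\sqrt T\,N^{2/3}(\log N)^{1/6}.
\end{equation}

\subsection{Store-in-the-Queues policy (SIQ)}

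The policy uses constants $L_0\ge8$, $J_0\in\mathbb N$, $q\in(0,1/2)$ and $\kappa\ge2$. They depend only on the model bounds and are fixed in Appendix~\ref{app:upper}. If $L<L_0$, the policy uses no memory and we reset $L=1$. This changes $\cR$ by at most a constant factor.

Let $h=\kappa\sqrt{T\log N}$, let $k$ be the least integer with $k\ge8$ and $hk^3\ge8S_{\max}T/L$, and put
\[
P=hk^2,\qquad G=hk^3,\qquad K=30n^3 .
\]
Here $h$ is a margin against noise, $P$ is the scale of the imbalance that the policy creates, and $G$ is the precision to which the memory records $\bth$. By the minimality of $k$,
\begin{equation}\label{eq:sizes}
G\le\max\{512h,\,16S_{\max}T/L\}\le C\kappa N\sqrt T,\qquad k^3\le CN,\qquad P\le C\kappa\cR .
\end{equation}
The memory is a vector of penalties in
\[
\mathcal M=\big\{\bv m\in\{0,\dots,J\}^n:\min_i m_i=0\big\},
\]
where $J=\lceil2S_{\max}T/G\rceil$ if $L\ge L_0$, and $J=0$ if $L=1$. In the first case $|\mathcal M|\le n(L/4+2)^{n-1}\le L^{n-1}$, so the budget of $B$ bits is respected.

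The next lemma provides the code. It gives a single function $\Psi$ such that, whatever the unknown shift $\eta\in[-G,G]$, the map $x\mapsto\Psi(x)-\eta$ has a noise-tolerant orbit of period two in a range of order $P$.

\begin{lemma}\label{lem:code}
There is a function $\Psi:\mathbb R\to2h\ZZ\cap[-4G,4G]$ with the following property. For every $\eta\in[-G,G]$ there are $y,y'\in[-h,16P-3h]$ such that
\[
\Psi(x)-\eta=y'\ \text{ if }|x-y|<h,\qquad\qquad \Psi(x)-\eta=y\ \text{ if }|x-y'|<h .
\]
\end{lemma}

\begin{proof}
For digits $d_0,d_1,d_2\in\{0,\dots,k-1\}$ and a bit $\iota\in\{0,1\}$, let
\[
j=2\iota k^2+kd_2+d_0,\qquad j'=(2\iota+1)k^2+kd_1+d_2,\qquad \eta_0=2G-4h(k^2d_2+kd_1+d_0)-2h\iota .
\]
The digits $d_0$ and $d_1$ cancel in $4h(j+j')+\eta_0$, so this number is a function $\beta(\iota,d_2)$. Every $l\in\{0,\dots,4k^2-1\}$ has exactly one of the forms $j$ or $j'$, and in both cases $l$ determines $(\iota,d_2)$. Define $\Psi=\beta(\iota,d_2)-4hl$ on the interval $[4hl-2h,4hl+2h)$, and $\Psi=0$ outside these intervals.

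Then $\Psi=4hj'+\eta_0$ on interval $j$, and $\Psi=4hj+\eta_0$ on interval $j'$. In particular $|\Psi|\le16P+2G\le4G$. The numbers $\eta_0$ run over $2h\ZZ\cap(-2G,2G]$. Choose one within $h$ of $\eta$, and take $y=4hj+\eta_0-\eta$ and $y'=4hj'+\eta_0-\eta$.
\end{proof}

In state $(\bv Q,\bv m)$, SIQ chooses a new memory $\bv m'$ and a vector $\bpsi$ with $\psi_n=0$, and then dispatches, as follows.
\begin{enumerate}
\item If $H(\bv Q)\le20nP$, it takes a \emph{coding step}: $\bv m'=\bv m$, and $\psi_i=\Psi(Q_i-Q_n)$ for $i<n$.
\item Otherwise, the state is called a \emph{search state}.
\begin{itemize}
\item With probability $1-q$, SIQ takes a \emph{penalty step}. It sets $\bpsi=\bv 0$ and adds one to the penalty of the longest queue, unless that penalty equals $J$. Ties go to the lowest index. It then subtracts the smallest penalty from all the penalties.
\item With probability $q$, SIQ takes a \emph{random step}. It draws $\bv m'$ uniformly among the elements of $\mathcal M$ with $\|\bv m'-\bv m\|_\infty\le J_0$. It draws $\psi_1,\dots,\psi_{n-1}$ independently and uniformly from $2h\ZZ\cap[-KG,KG]$.
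\end{itemize}
\item Let $\bv g=\bpsi-G\bv m'$, and let $a_i(s)$ be the number of jobs sent to queue $i$ in the first $s$ slots of the cycle. In slot $s\in\{0,\dots,T-1\}$, the batch goes to a queue that minimizes
\begin{equation}\label{eq:rule}
a_i(s)+\frac{s+1}{T}(Q_i-g_i).
\end{equation}
\end{enumerate}
Coding steps and penalty steps are called \emph{regular}.

Rule \eqref{eq:rule} is an online form of the leveling in \cite{Dah}. As we will see, it sends queue $i$ about
\begin{equation}\label{eq:alpha}
\alpha_i=(z+g_i-Q_i)^+\ \text{ jobs, where $z$ is defined by } \alpha_\Sigma=\lambda T .
\end{equation}
If every queue receives jobs and none empties, then at the next sample $Q_i-Q_n$ is close to $(g_i-g_n)-(\theta_i-\theta_n)$. In coding steps, each such difference therefore follows the map of Lemma~\ref{lem:code}.

\section{Main results}

\subsection{Stability region}

\begin{theorem}\label{thm:stable}
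There is $T_0$, depending only on the model bounds, such that for all $T\ge T_0$ and all $B$, SIQ is throughput optimal. That is, in every admissible system with $\epsilon>0$, the chain $\{X_r\}$ reaches a positive recurrent class from every state, and $\EE[W(0)]<\infty$ in every steady state.
\end{theorem}
The proof is in Section~\ref{sec:stable}.

\subsection{Optimal excess queue length}

\begin{theorem}\label{thm:upper}
There are $C$ and $T_0$, depending only on the model bounds, such that the following holds for all $T\ge T_0$ and $B\in[0,\infty]$. In every admissible system with $\epsilon\le T^{-1/2}$, every steady state of SIQ satisfies
\[
\cE\le C\cR .
\]
\end{theorem}
The proof, in Appendix~\ref{app:upper}, shows that the queues lose the code much more rarely than the search finds it.

For the converse, fix $\bmu^\circ\in(0,1)^n$ and $\varrho>0$ with $\varrho<\mu_i^\circ<1-\varrho$ for all $i$. Consider Bernoulli services with rate vector in
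\[
\cU=\big\{\bmu:\ \|\bmu-\bmu^\circ\|_\infty\le\varrho,\ \mu_\Sigma=\mu^\circ_\Sigma\big\}.
\]
Volume on $\cU$ means Lebesgue measure in the first $n-1$ coordinates. For each $\epsilon$, fix any arrival distribution bounded by $A_{\max}$ with mean $\mu^\circ_\Sigma-\epsilon$. A policy may depend on $\epsilon$, on this distribution, and on $\cU$, but not on $\bmu$.

\begin{theorem}\label{thm:lower}
Let $p\in(0,1)$. There are positive $c,\epsilon_0,T_0$, depending only on $p$, $\cU$ and $A_{\max}$, such that the following holds for $\epsilon\le\epsilon_0$, $T\ge T_0$, and every $(T,B)$-policy.
\begin{itemize}
\item[(a)] For all $\bmu$ in a subset of $\cU$ of relative volume at least $p$, every steady state satisfies
\[
\cE\ge c\min\{\cR,1/\epsilon\}.
\]
\item[(b)] Suppose that the dispatching decisions depend on $X_r$ only through a function of $X_r$ that takes at most $\Lambda$ values. Then (a) also holds with $T\Lambda^{-1/(n-1)}$ in place of $\cR$.
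\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. Suppose that the model bounds are wide enough to admit such a Bernoulli family. Since $\cR\ge\sqrt T$, the two theorems show that the best worst-case excess is $\Theta(\cR)$ whenever $T$ is large and $\epsilon\cR\le1$. In particular, it is $\Theta(T^{5/6}(\log T)^{1/6})$ with no memory, and $\Theta(\sqrt T)$ with $\frac{n-1}{2}\log_2T$ bits or more.

\begin{remark}
The counters in \eqref{eq:rule} are not needed if $\lambda$ is known. Each batch can then be sent independently to queue $i$ with probability $\alpha_i/(\lambda T)$. Theorems~\ref{thm:stable} and~\ref{thm:upper} are unchanged, because \eqref{eq:short} still holds, and so do \eqref{eq:noise} and \eqref{eq:track} once the routing fluctuations are added to $\nu$. For $B=0$, this is stateless routing from a bulletin board, as in \cite{Mit}, that displays the last sample and a random seed.
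\end{remark}

\subsection{Delay optimality in classical heavy-traffic}

\begin{corollary}\label{cor:threshold}
Let $T$ and $B$ depend on $\epsilon$, with $T\to\infty$ as $\epsilon\to0$.
\begin{itemize}
\item[(a)] If $\epsilon\cR\to0$, then SIQ is heavy-traffic delay optimal, uniformly over admissible systems.
\item[(b)] Otherwise, every family of $(T,B)$-policies fails to be heavy-traffic delay optimal for almost every $\bmu\in\cU$.
\item[(c)] If $\epsilon T\not\to0$, the conclusion of (b) holds for every family whose dispatching decisions use $X_r$ only through the order of the queues. This includes $k$-SLQ-$d$.
\end{itemize}
Table~\ref{tab} gives the condition $\epsilon\cR\to0$ explicitly.
\end{corollary}
The proof is in Section~\ref{sec:cor}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Bits carried between cycles & Delay optimality is achievable if and only if\\
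\hline\hline
$O(1)$, including none & $T\in o\big(\epsilon^{-6/5}(\log(1/\epsilon))^{-1/5}\big)$\\
$\beta(n-1)\log_2(1/\epsilon)$, with $0<\beta<1$ fixed & $T\in o\big(\epsilon^{-(6+4\beta)/5}(\log(1/\epsilon))^{-1/5}\big)$\\
at least $(n-1)\log_2(1/\epsilon)$ & $T\in o(\epsilon^{-2})$\\
\hline
\end{tabular}
\caption{Sampling thresholds. The sufficient condition in \cite{LZ1,LZ2} is $T\in o(\epsilon^{-1/2})$.}
\label{tab}
\end{table}

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stable}

We use the following standard bound \cite{GZ}. If $V,f_1,f_2$ are finite nonnegative functions of the state with $\EE[V(X_1)\mid X_0]\le V(X_0)-f_1(X_0)+f_2(X_0)$, then
\begin{equation}\label{eq:comparison}
\EE[f_1(X_0)]\le\EE[f_2(X_0)]\quad\text{in every steady state.}
\end{equation}
Consider cycle $0$, and write $\bv Q=\bv Q(0)$. For large $T$, \eqref{eq:sizes} gives $G\le CT$, so $\spr(\bv g)\le CT$. Suppose that queue $i$ is chosen in slot $s$, and let $j$ be a shortest queue in $\bv Q$. Comparing $i$ with $j$ in \eqref{eq:rule}, and using $a_j(s)\le A_{\max}s$, we get
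\begin{equation}\label{eq:short}
Q_i\le\min_jQ_j+CT .
\end{equation}
Only queues with $Q_i\le S_{\max}T$ can have unused service during the cycle. Therefore
\[
\EE\big[\|\bv Q(T)\|_2^2-\|\bv Q\|_2^2\ \big|\ X_0\big]\le2\lambda T\min_jQ_j-2T\langle\bv Q,\bmu\rangle+CT^2\le-c\epsilon T\,W(0)+CT^2,
\]
where the last step uses $\min_jQ_j\le\langle\bv Q,\bmu\rangle/\mu_\Sigma$. The drift is at most $-1$ outside a finite set, so Foster's criterion gives the first claim. The second follows from \eqref{eq:comparison}.\qed

\section{Proof of Corollary \ref{cor:threshold}}\label{sec:cor}

Part (a) follows from Theorem~\ref{thm:upper}, since $\cR\ge\sqrt T$. For (b), take a sequence $\epsilon\to0$ along which $\epsilon\cR$ is bounded away from zero. Theorem~\ref{thm:lower}(a) gives, for each late term, a set of relative volume at least $p$. The vectors $\bmu$ that lie in infinitely many of these sets also have relative volume at least $p$, and delay optimality fails for them. Now let $p\uparrow1$. Part (c) follows in the same way from Theorem~\ref{thm:lower}(b), because there are at most $n^n$ orders, counting ties.

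For the first two rows of the table, let $T_*$ be the expression inside $o(\cdot)$. If $T/T_*$ is constant, then $N$ is a positive power of $1/\epsilon$ up to logarithmic factors. Hence $(\epsilon\cR)^6=\epsilon^6T^3N^4\log N$ is of order $(T/T_*)^5$. Since $\cR$ increases with $T$, the claim follows. In the last row, $N\le3$ whenever $T\le\epsilon^{-2}$.\qed

\section{Conclusion}

We found the exact order of the excess queue length under periodic sampling with unknown service rates, for every memory budget. This gives the exact range of sampling periods compatible with heavy-traffic delay optimality. Even with no memory, that range extends polynomially beyond $1/\epsilon$.

Our results concern the steady state with fixed $n$. We did not optimize the constants, and the search in SIQ can be slow. We also do not treat unevenly spaced samples or messages initiated by the servers, for which the thresholds may be different.

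\appendix

\section{Steady-state estimates for all policies}

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Define
\[
\cI=\frac1\epsilon\,\EE\big[W(\tau+1)U_\Sigma(\tau)\big].
\]

\begin{lemma}\label{lem:id}
Consider an admissible system under any $(T,B)$-policy, in a steady state with $\EE[W(0)]<\infty$. With constants depending only on the model bounds:
\begin{itemize}
\item[(a)] $\EE[U_\Sigma(\tau)]=\epsilon$ and $|\cE-\cI|\le C$.
\item[(b)] If $\epsilon\le c$, then $\PP(W(\tau)=j)\le C\epsilon$ for every integer $j$.
\item[(c)] If $C\le R\le c/\epsilon$ and $\cI\le R/2$, then $\PP(R\le W(\tau)\le2R)\ge c\epsilon R$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $W,\xi,U$ for $W(\tau),\xi(\tau),U_\Sigma(\tau)$, and let $W_1=W(\tau+1)=W+\xi+U$. Here $\xi$ is independent of $W$, and both $|\xi|$ and $U$ are at most $D=A_{\max}+nS_{\max}$. Since $W(T)$ and $W(0)$ have the same law, telescoping gives $\EE[f(W_1)-f(W)]=0$ for Lipschitz $f$. By truncation and dominated convergence, this also holds for $f(x)=x^2$.

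(a) The choice $f(x)=x$ gives $\EE[U]=\epsilon$. Expanding $(W_1-U)^2=(W+\xi)^2$ gives
\[
2\epsilon\EE[W]=\sigma^2+\epsilon^2+2\epsilon\cI-\EE[U^2],
\]
and $0\le\EE[U^2]\le D\epsilon$.

(b) Take $f(x)=(x-j)^+$, so that $f(W_1)\ge f(W+\xi)$. Given $W$, the mean of $f(W+\xi)-f(W)$ is at least $-\epsilon$ by Jensen's inequality. When $W=j$, it equals $\EE[\xi^+]\ge(\sigma^2/D-\epsilon)/2\ge c$. Hence $0\ge-\epsilon+c\,\PP(W=j)$.

(c) Take $f(x)=\min\{x,j\}$ for an integer $j\in[R,2R]$. Then
\[
\EE[f(W_1)-f(W+\xi)]\ge\EE[U;W_1\le j]\ge\epsilon-\epsilon\cI/j\ge\epsilon/2 .
\]
Given $W$, the mean of $f(W+\xi)-f(W)$ is $-\epsilon$ if $W\le j-D$, zero if $W\ge j+D$, and at least $-D$ otherwise. Hence
\[
\epsilon/2\le\epsilon\,\PP(W\le j)+D\,\PP(|W-j|<D).
\]
By (b), $\PP(W\le j)\le1/4$. Thus $\PP(|W-j|<D)\ge\epsilon/(4D)$. Sum over $j\in[R+D,2R-D]$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

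We choose the constants in the order $L_0,J_0,q,\kappa,T_0$. Until the last line of the proof, $c$ and $C$ do not depend on $\kappa$. Since $T_0$ is chosen last, \eqref{eq:sizes} lets us assume that $h/T$ and $P/T$ are as small as needed.

When discussing a single cycle, we start it at time $0$. We write $\bv Q$, $W$ and $H=H(\bv Q)$ for the initial values, and use primes for the values at time $T$. The noise in the cycle is measured by
\[
\nu=\sqrt T+\max_{s\le T}\Big(\big|A[0,s)-\lambda s\big|+\sum_i\big|S_i[0,s)-\mu_is\big|\Big).
\]
Since $\epsilon T\le\sqrt T$, we have $|\xi[0,s)|\le\nu$ for $s\le T$, and so $W'\ge W-\nu$. Conditionally on the state and on $(\bv m',\bpsi)$, the maximal form of Hoeffding's inequality gives
\begin{equation}\label{eq:noise}
\PP(\nu>y)\le Ce^{-cy^2/T}.
\end{equation}
We also have, in steady state,
\begin{equation}\label{eq:low}
\EE\big[e^{-W/w}\big]\le C\epsilon w\qquad\text{for all } w\ge\sqrt T .
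\end{equation}
Indeed, $W(T)\ge W(t)+\xi[t,T)$, the two terms are independent, and $\EE[e^{-\xi[t,T)/w}]\le C$. Now average over $t<T$ and use Lemma~\ref{lem:id}(b).

\subsection{One cycle}

With $z$ and $\alpha_i$ as in \eqref{eq:alpha}, let
\[
\bv v=\bv g-\bth,\qquad F_i=Q_i+\alpha_i-\theta_i=\max\{z+v_i,\ Q_i-\theta_i\}.
\]
Note that $F_\Sigma=W-\epsilon T\ge-\nu$.

\begin{lemma}\label{lem:cycle}
In every cycle:
\begin{itemize}
\item[(a)] $|Q_i'-F_i^+|\le C\nu$ for all $i$.
\item[(b)] $\spr(\bv F)/n^2-C\nu\le H'\le\max\{\spr(\bv v),\,H-\mu_{\min}T\}+C\nu$.
\item[(c)] $z\ge\min_i(Q_i-v_i)-\epsilon T$. If $\spr(\bv Q-\bv v)\le\mu_{\min}T/2$, then $\bv F=z\bv 1+\bv v$.
\item[(d)] If $U_\Sigma[0,T)>0$, then $\max_{s\le T}W(s)+U_\Sigma[0,T)\le C(H+H'+\nu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that queue $i$ is chosen in slot $s$, and let $x$ be the minimum in \eqref{eq:rule}. Then
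\[
\sum_j\Big(x-\frac{s+1}{T}(Q_j-g_j)\Big)^+\le\sum_ja_j(s)\le\lambda(s+1)+\nu .
\]
As a function of $x$, the left side equals $\lambda(s+1)$ at $(s+1)z/T$, and has slope at least one beyond that point. So $x\le(s+1)z/T+\nu$, and $a_i(s)\le(s+1)\alpha_i/T+\nu$. Considering the last slot in which $i$ was chosen, we get $a_i(s)\le s\alpha_i/T+\nu+A_{\max}$ for all $i$ and $s$. Since $\sum_ia_i(s)\ge\lambda s-\nu$, it follows that
\begin{equation}\label{eq:track}
|a_i(s)-s\alpha_i/T|\le C\nu .
\end{equation}
Thus $Q_i+a_i(s)-S_i[0,s)$ is within $C\nu$ of the straight line from $Q_i$ to $F_i$. Reflection at zero is $2$-Lipschitz in the supremum norm, and it maps this line to its positive part. Hence
\begin{equation}\label{eq:line}
\Big|Q_i(s)-\big((1-s/T)Q_i+(s/T)F_i\big)^+\Big|\le C\nu,\qquad 0\le s\le T .
\end{equation}

(b) We have $H(\bv F^+)\le H(\bv F)$, $\bar F\ge z+\bar v$, and $\bar F\ge\bar Q-\nu$. With (a), these give the upper bound. For the lower bound, $\spr(\bv F^+)$ equals either $\spr(\bv F)$ or $(\max_iF_i)^+$, and $\max_iF_i\ge\bar F+\spr(\bv F)/n$.

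(c) If the first claim failed, then $\alpha_i<\theta_i-\epsilon T$ for all $i$, contradicting $\alpha_\Sigma=\lambda T$. The second claim follows, because $Q_i-v_i-z\le\spr(\bv Q-\bv v)+\epsilon T\le\theta_i$.

(d) Some queue $i$ is empty at some time in the cycle, so $\min\{Q_i,F_i\}\le C\nu$ by \eqref{eq:line}. If $\min_jF_j\le C\nu$, then (a) gives $W'\le n^2H'+C\nu$. Otherwise $\bv F\ge\bv 0$ and $Q_i\le C\nu$, so $W'\le W+C\nu\le n^2H+C\nu$. Finally, $W(s)\le W'+2\nu$ and $U_\Sigma[0,T)\le W'+\nu$.
\end{proof}

Call a cycle \emph{quiet} if $\nu\le c_0h$. Here $c_0\in(0,1)$ is a constant, small in terms of $n$ and the constants of Lemma~\ref{lem:cycle}. For large $\kappa$, \eqref{eq:noise} and the Cauchy--Schwarz inequality give a number $\delta=N^{-c\kappa^2}\le1/2$ such that
\begin{equation}\label{eq:delta}
\PP(\text{not quiet})\le\delta^2,\qquad \EE\big[e^{a\nu/\sqrt T};\ \text{not quiet}\big]\le C_a\delta\quad\text{for each fixed }a .
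\end{equation}

\subsection{Keeping the code}

Let $m_i^*$ be an integer nearest to $(\max_j\theta_j-\theta_i)/G$. Then $\bv m^*\in\mathcal M$ and $\spr(\bth+G\bv m^*)\le G$. For $i<n$, apply Lemma~\ref{lem:code} to
\[
\eta_i=(\theta_i+Gm_i^*)-(\theta_n+Gm_n^*)
\]
to obtain $y_i$ and $y_i'$, and put $y_n=y'_n=0$. Whenever $\bv m'=\bv m^*$, we have $v_i-v_n=\psi_i-\eta_i$.

Let $\rho(\bv y)=\sum_i(y_i-\min_jy_j)$. This is the number of jobs needed to display the differences $\bv y$. Both $\rho(\bv y)$ and $\rho(\bv y')$ are at most $16nP$. A state is \emph{locked} if $\bv m=\bv m^*$ and, possibly after exchanging $\bv y$ and $\bv y'$, we have $\max_i|Q_i-Q_n-y_i|<h$ and
\begin{equation}\label{eq:reserve}
W\ge\rho(\bv y)-(1-c_0)h,\qquad W\ge\rho(\bv y')-h .
\end{equation}
Let $\cL$ be the set of locked states. A locked state has $\spr(\bv Q)\le16P$, so it is not a search state.

\begin{lemma}\label{lem:lock}
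Suppose that a quiet cycle has $H\le2KP$, $\bv m'=\bv m^*$ and $\bv v=v_n\bv 1+\bv y'$, and that \eqref{eq:reserve} holds. Then it ends in $\cL$. In particular, every quiet cycle that starts in $\cL$ ends in $\cL$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cycle}(c), $\bv F=z\bv 1+\bv v$. Hence $\min_iF_i=(W-\epsilon T-\rho(\bv y'))/n$. Let $d=(\rho(\bv y')-W)^+\le h$. The largest of the negative parts $F_i^+-F_i$ lies between $d/n$ and $(d+\nu)/n$. By Lemma~\ref{lem:cycle}(a) and the choice of $c_0$,
\begin{align*}
|Q'_i-Q'_n-y_i'|&\le h/2+C\nu<h,\\
W'&\ge W+d/n-C\nu\ge\rho(\bv y')-(1-1/n)h-C\nu\ge\rho(\bv y')-(1-c_0)h .
\end{align*}
Also $W'\ge W-\nu\ge\rho(\bv y)-h$. So the new state is locked, with the roles of $\bv y$ and $\bv y'$ exchanged. The last claim follows because, by Lemma~\ref{lem:code}, the coding step from a locked state satisfies the hypotheses.
\end{proof}

\subsection{Learning the penalties}

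For a state $(\bv Q,\bv m)$, let $\widehat{\bv m}$ be the memory that a regular step would produce. Thus $\|\widehat{\bv m}-\bv m\|_\infty\le1$, and $\widehat{\bv m}=\bv m$ outside search states.

\begin{lemma}\label{lem:potential}
If $L_0$ is large enough, there is a function $\Phi\ge0$ of the state with the following properties. The constants do not depend on $J_0$, $q$ or $\kappa$.
\begin{itemize}
\item[(a)] $H\le C\Phi$ and $\|\widehat{\bv m}-\bv m^*\|_\infty\le2\Phi/G+1$.
\item[(b)] $\Phi'\le\Phi+C\Delta$, where $\Delta=G+\nu$ after a regular step and $\Delta=J_0G+\nu$ after a random step.
\item[(c)] After a regular step in a quiet cycle, $\Phi'\le\max\{\Phi-c_1G,\ C_1G\}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $L=1$, take $\Phi=H$. Here $G$ is of order $T$ and $\spr(\bv v)\le CG$, so Lemma~\ref{lem:cycle}(b) gives all the claims.

Suppose that $L\ge L_0$. By \eqref{eq:sizes}, we can make $G/T$ as small as we wish through $L_0$ and $T_0$. Define
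\[
\bv e=-G\widehat{\bv m}-\bth,\qquad \Gamma=\min_i(Q_i-e_i)+\max_ie_i,\qquad D_1=\|\bv e_\perp\|_2,\qquad D_2=\max_iQ_i-\Gamma\ge0 .
\]
So $D_1$ measures the error in the penalties, and $D_2$ measures the imbalance that this error does not explain. Let $\Phi=D_1+\gamma D_2$, for a small constant $\gamma\in(0,1)$ chosen below.

(a) We have $\spr(\bv Q)\le D_2+\spr(\bv e)\le D_2+2D_1$. Since $\widehat{\bv m}$ and $\bv m^*$ both have minimum zero,
\[
G\|\widehat{\bv m}-\bv m^*\|_\infty\le G\spr(\widehat{\bv m}-\bv m^*)\le\spr(\bv e)+G\le2\Phi+G .
\]

(b) Both $\|\bv v-\bv e\|_\infty$ and $\|\bv e'-\bv e\|_\infty$ are at most $C\Delta$. Put $\Gamma_*=z+\max_ie_i$. Lemma~\ref{lem:cycle}(c) gives $\Gamma_*\ge\Gamma-C\Delta$. Lemma~\ref{lem:cycle}(a) gives $Q'_i\ge z+e_i-C\Delta$, so $\Gamma'\ge\Gamma_*-C\Delta$. Since $\max_iF_i\ge-\nu$, it also gives
\[
\max_iQ_i'\le\max\big\{\Gamma_*,\ \max_iQ_i-\mu_{\min}T\big\}+C\Delta .
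\]
Therefore
\begin{equation}\label{eq:D}
D_1'\le D_1+C\Delta,\qquad D_2'\le(D_2-\mu_{\min}T)^++C\Delta .
\end{equation}

(c) Now $\Delta\le2G$. Let $C_2$ be a large constant. We choose $C_2$ and $\gamma$ first, and then make $G/T$ small.

\textbf{Case 1: $D_2>\mu_{\min}T/2$.} By \eqref{eq:D}, $\Phi'\le\Phi-\gamma\mu_{\min}T/2+CG\le\Phi-G$.

\textbf{Case 2: $D_2\le\mu_{\min}T/2$ and $D_1\le C_2G$.} By \eqref{eq:D}, $\Phi'\le(C_2+C)G$.

\textbf{Case 3: $D_2\le\mu_{\min}T/2$ and $D_1>C_2G$.} For every $i$,
\begin{equation}\label{eq:skipped}
Q_i-\theta_i\le\Gamma-\mu_{\min}T/2\le\Gamma_*-\mu_{\min}T/4 .
\end{equation}
Looking at the largest and smallest coordinates of $\bv e$, we obtain
\[
\max_iF_i\ge\Gamma_*-CG,\qquad \spr(\bv F)\ge\min\{\spr(\bv e),\mu_{\min}T/4\}-CG .
\]
Since $\spr(\bv e)\ge D_1/\sqrt n$, Lemma~\ref{lem:cycle}(b) shows that $H'/G$ can be made larger than any given constant. In particular, the next state is a search state.

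Let $l$ be its longest queue. As $Q'_l\ge H'$, Lemma~\ref{lem:cycle}(a) gives $F_l>0$, and then $F_l\ge\max_iF_i-C\nu\ge\Gamma_*-CG$. By \eqref{eq:skipped}, $F_l=z+v_l$. Hence
\[
e_l\ge\max_ie_i-CG .
\]
This excludes $\widehat m_l=J$, which would give $e_l\le-2S_{\max}T\le\max_ie_i-S_{\max}T$. So a penalty step from the next state does penalize $l$, and $\bv e'_\perp=(\bv e-G\bv 1_l)_\perp$. Since $e_l-\bar e\ge D_1/n^{3/2}-CG$, for large $C_2$ we get
\[
(D_1')^2\le D_1^2-2G(e_l-\bar e)+G^2\le D_1^2-GD_1/n^{3/2}.
\]
Thus $D_1'\le D_1-G/(2n^{3/2})$. By \eqref{eq:D}, $D'_2\le CG$. For small $\gamma$, we conclude that $\Phi'\le\Phi-G/(4n^{3/2})$.
\end{proof}

We now fix $J_0=\lceil2C_1\rceil+2$.

\begin{lemma}\label{lem:tail}
If $q$ is small enough and $\kappa$ is large enough, then in steady state $\EE[e^{\Phi/G-W/w}]\le C\epsilon w$ for all $w\ge CG$.
\end{lemma}

\begin{proof}
Let $V=e^{\Phi/G-W/w}$ with $w\ge G\max\{1,2/c_1\}$, and recall that $W'\ge W-\nu$. We separate regular steps in quiet cycles, regular steps in other cycles, and random steps. By Lemma~\ref{lem:potential}, \eqref{eq:noise} and \eqref{eq:delta},
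\[
\EE[V'\mid X_0]\le\big(e^{-c_1/2}+C\delta+qe^{CJ_0}\big)V+Ce^{-W/w}.
\]
Fix $q$ so small that, for all large $\kappa$, the bracket is at most $1-c$. Then apply \eqref{eq:comparison} and \eqref{eq:low}.
\end{proof}

\subsection{Finding the code}

\begin{lemma}\label{lem:find}
Let $\ell\ge1$, and start from a search state with $\Phi\le\ell G$. With probability at least $e^{-C\ell}N^{-C}$, the chain reaches $\cL$ within $C\ell$ cycles, and the total queue length at the samples up to then is at most $W+C\ell G$.
\end{lemma}

\begin{proof}
We describe a route to $\cL$ along which all cycles are quiet.

\emph{Stage 1.} Take regular steps until the first state with
\begin{equation}\label{eq:stage}
H\le C_3T\qquad\text{and}\qquad\|\widehat{\bv m}-\bv m^*\|_\infty<J_0,
\end{equation}
where $C_3$ is a large constant. Each such quiet step has probability at least $1/4$. By Lemma~\ref{lem:potential}(a), $\Phi\le C_1G$ implies \eqref{eq:stage}. So by Lemma~\ref{lem:potential}(c), this stage takes at most $C\ell$ cycles, and $H\le C\ell G$ throughout.

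We claim that the stage ends in a search state. This is clear if no step was taken. Otherwise, the previous state violated \eqref{eq:stage}. If it violated the first condition, the claim holds because $H$ changes by at most $CT$ in a cycle. If it violated the second, the current state has $\widehat{\bv m}\ne\bv m$, and the claim holds again. Moreover, $\|\bv m-\bv m^*\|_\infty\le J_0$, so a random step can now choose $\bv m'=\bv m^*$.

\emph{Stage 2.} While $H>2KP$, take the following random step. Let $l$ maximize $Q_l-\theta_l$. Choose $\bv m'=\bv m^*$, and choose $\bpsi$ so that $\bv v$ is within $h$, in each coordinate, of $KP\bv 1_l$ plus a multiple of $\bv 1$. This is possible because $G+KP+h\le KG$.

Some $i\ne l$ has $\alpha_i>0$. Otherwise $\alpha_l=\lambda T$, and the choice of $l$ would give $\alpha_i\ge\lambda T-\spr(\bv v)>0$ for all $i$. For such an $i$ we have $F_l-F_i\ge v_l-v_i\ge KP-2h$. Since $K=30n^3$, Lemma~\ref{lem:cycle}(b) gives
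\[
20nP<H'\le\max\{2KP,\ H-\mu_{\min}T/2\}.
\]
So the chain stays in search states, and this stage takes at most $C$ cycles.

\emph{Stage 3.} Take a random step with $\bv m'=\bv m^*$ and $\psi_i=\Psi(y_i)$ for $i<n$. Since $W\ge H>20nP$, condition \eqref{eq:reserve} holds. By Lemma~\ref{lem:lock}, the next state is locked.

Since $k^3\le CN$, each prescribed random step in a quiet cycle has probability at least $N^{-C}$. This gives the probability bound. Finally, Lemma~\ref{lem:cycle}(d) implies $W'\le\max\{W+\nu,\ C(H+H'+\nu)\}$. Along the route, $\nu\le G$ and $H\le C\ell G$, which gives the bound on the total queue length.
\end{proof}

\subsection{Completing the proof}

We work in a steady state, which has finite mean by Theorem~\ref{thm:stable}. Let $Z=\max\{H,H',\nu\}$. By Lemma~\ref{lem:cycle}(d),
\[
\sum_{s<T}W(s+1)U_\Sigma(s)\le CP\,U_\Sigma[0,T)+CZ^2\,\mathbf 1\{Z>20nP,\ \max\{W,W'\}\le CZ\}.
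\]
Take expectations, and split the last term according to which quantity attains $Z$. By stationarity and Lemma~\ref{lem:id}(a),
\begin{equation}\label{eq:reduce}
\epsilon T\cI\le CP\epsilon T+C\,\EE[\nu^2;\ W\le C\nu]+C\,\EE[H^2;\ H>20nP,\ W\le CH].
\end{equation}
By \eqref{eq:noise} and \eqref{eq:low}, the middle term is at most $C\sum_{j\ge1}j^2T\cdot\epsilon j\sqrt T\,e^{-cj^2}\le C\epsilon T^{3/2}$. We split the last term at $\Phi=\ell G$, where $\ell=\lceil6\log N\rceil$.

\emph{Large values of $\Phi$.} On the event $jG<\Phi\le(j+1)G$ we have $H\le CjG$. Using Lemma~\ref{lem:tail} with $w=CjG$, and then \eqref{eq:sizes},
\begin{equation}\label{eq:largePhi}
\EE[H^2;\ \Phi>\ell G,\ W\le CH]\le C\epsilon G^3\sum_{j\ge\ell}j^3e^{-j}\le C\epsilon G^3N^{-3}\le C\kappa^3\epsilon T^{3/2}.
\end{equation}

\emph{Small values of $\Phi$.} Here we compare entrances to $\cL$ with exits from $\cL$. Let $w=\sqrt{T/\delta}$ and $f=e^{-W/w}$. Stationarity gives $\EE[f';X_1\in\cL]=\EE[f;X_0\in\cL]$, so
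\[
\EE[f';\ X_0\notin\cL,\ X_1\in\cL]=\EE[f-f';\ X_0\in\cL]+\EE[f';\ X_0\in\cL,\ X_1\notin\cL].
\]
By convexity, $f-f'\le(f/w)(\xi[0,T)+U_\Sigma[0,T))$. As $\xi[0,T)$ has negative mean and is independent of $X_0$, the first term is at most $\epsilon T/w$. By Lemma~\ref{lem:lock}, \eqref{eq:delta} and \eqref{eq:low}, the second is at most $C\epsilon w\delta$. Hence
\begin{equation}\label{eq:flux}
\EE[f';\ X_0\notin\cL,\ X_1\in\cL]\le C\epsilon\sqrt{T\delta}.
\end{equation}
Let $\mathcal S$ be the set of search states with $\Phi\le\ell G$ and $W\le CH$. By Lemma~\ref{lem:find}, from $\mathcal S$ the chain enters $\cL$ within $C\ell$ cycles, with total queue length at most $C\ell G$, with probability at least $N^{-C}$. For large $\kappa$ we have $C\ell G\le C\kappa N^2\sqrt T\le w$, so $f\ge1/e$ at that entrance. Summing \eqref{eq:flux} over the possible entrance times gives
\[
N^{-C}\,\PP(X_0\in\mathcal S)\le C\ell\epsilon\sqrt{T\delta}.
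\]
Since $\delta=N^{-c\kappa^2}$ and $N\ge2$, we can fix $\kappa$ so large that
\begin{equation}\label{eq:smallPhi}
\EE[H^2;\ X_0\in\mathcal S]\le\kappa^2N^{C}\delta^{1/2}\epsilon T^{3/2}\le\epsilon T^{3/2}.
\end{equation}
Equations \eqref{eq:reduce}, \eqref{eq:largePhi} and \eqref{eq:smallPhi} give $\cI\le C(P+\kappa^3\sqrt T)$. By \eqref{eq:sizes} and Lemma~\ref{lem:id}(a), $\cE\le C\cR$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The policy is now arbitrary, and the notation specific to SIQ is no longer in use. Constants may depend on $\cU$ and $A_{\max}$. Steady states with infinite mean satisfy the theorem trivially, so we ignore them.

Let $\omega_r$ consist of the arrivals and the seed of cycle $r$. Its law does not depend on $\bmu$. All the decisions in cycle $r$, and also $m_{r+1}$, are functions of $(X_r,\omega_r)$. Let $\bv a(x,\omega)$ be the vector of the numbers of jobs sent to the queues in a cycle that starts from state $x$.

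We will use one pathwise inequality. For an interval $[t_0,t_1)$, let $u=U_\Sigma[t_0,t_1)$ and $\chi=\max_{t_0\le t\le t_1}|\xi[t_0,t)|$. Since $W(t+1)\ge W(t_0)-\chi+U_\Sigma[t_0,t+1)$,
\begin{equation}\label{eq:cost}
\sum_{t_0\le t<t_1}W(t+1)U_\Sigma(t)\ge u\big(W(t_0)-\chi+u/2\big).
\end{equation}

\subsection{The cost of noise}

We first show that, for every $\bmu\in\cU$ and every steady state,
\begin{equation}\label{eq:sqrt}
\cI\ge c\min\{\sqrt T,1/\epsilon\}.
\end{equation}
Let $R=\min\{\sqrt T,c/\epsilon\}$, with $c$ from Lemma~\ref{lem:id}(c), and let $\ell=\lfloor R^2/2\rfloor$. We may assume that $\cI\le R/2$. For each $t$, the interval $[t,t+2\ell)$ contains an interval $[s,s+\ell)$ that lies within one cycle. Since $\epsilon\ell\le CR$, Kolmogorov's inequality gives a constant $C_4$ such that
\[
\max_{t\le t'\le s}|\xi[t,t')|\le C_4R\qquad\text{and}\qquad\max_{s\le t'\le s+\ell}\big|A[s,t')-\mu_\Sigma(t'-s)\big|\le C_4R
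\]
hold together with probability at least $1/2$. This event is independent of $W(t)$.

Suppose that it occurs and that $W(t)\le2R$. Condition on the history up to time $s$, and on the arrivals and seed of the current cycle. The dispatching in $[s,s+\ell)$ is then determined, and some server $i$ receives at most $\mu_i\ell+C_4R$ jobs. The services in this interval are independent of the conditioning. With probability at least $c$, they satisfy
\[
S_i[s,s+\ell)\ge\mu_i\ell+(6C_4+6)R,\qquad\max_{s\le t'\le s+\ell}\big|S_\Sigma[s,t')-\mu_\Sigma(t'-s)\big|\le R .
\]
This follows for large $R$ from Donsker's theorem, which holds uniformly on the compact set $\cU$. Indeed, since $n\ge2$, the limiting Brownian event contains a nonempty open set of paths.

On the interval $[t,s+\ell)$ we then have $\chi\le(2C_4+1)R$. Also $Q_i(s)\le(2+C_4)R+U_\Sigma[t,s)$, so $u\ge(4C_4+4)R$. Thus the right side of \eqref{eq:cost} is at least $R^2$. Averaging over $t\in\{0,\dots,T-1\}$ and using Lemma~\ref{lem:id}(c), we get $2\ell\epsilon\cI\ge cR^2\cdot\epsilon R$. This proves \eqref{eq:sqrt}.

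\subsection{The state must determine the rates approximately}\label{sub:safe}

Fix $R$ with $M_0\sqrt T\le R\le\min\{T,c/\epsilon\}$, where $M_0$ is a large constant, and put $M=R/\sqrt T$. In this subsection and the next, we fix $\bmu\in\cU$ and a steady state with $\cI\le R/2$.

Let $\PP^*$ denote probability conditioned on $R\le W(\tau)\le2R$. This conditioning does not affect the arrivals and services from time $\tau$ on, or the seeds of cycles $r\ge1$. By Lemma~\ref{lem:id},
\begin{equation}\label{eq:cond}
\PP^*(W(\tau)=j)\le\frac CR\ \text{ for all } j,\qquad\quad \EE^*\Big[\sum_{t<4T}W(t+1)U_\Sigma(t)\Big]\le\frac{4T\epsilon\cI}{c\epsilon R}\le CT .
\end{equation}
From now on, $u$ and $\chi$ refer to the interval $[\tau,4T)$. Since $4\epsilon T\le\sqrt T$, we have $\PP^*(\chi>y)\le Ce^{-cy^2/T}$. When $\chi\le R/2$, the right side of \eqref{eq:cost} is at least $uR/2$. By Markov's inequality,
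\begin{equation}\label{eq:little}
\PP^*\big(u>\sqrt{T/M}\ \text{ or }\ \chi>R/2\big)\le CM^{-1/2}.
\end{equation}

Let $b_i(x)$ be a median of $a_i(x,\omega)$, chosen independently of $\bmu$. Call a state $x$ \emph{safe} for $\bth$ if
\[
\|\bv b(x)-\bth\|_\infty\le5R .
\]
Outside the event in \eqref{eq:little}, $W(t)\le3R$ for all $t\in[\tau,4T]$. For $r\in\{1,2,3\}$,
\[
\bv a(X_r,\omega_r)=\bv Q((r+1)T)-\bv Q(rT)+\bv S[rT,(r+1)T)-\bv U[rT,(r+1)T).
\]
So $\|\bv a(X_r,\omega_r)-\bth\|_\infty\le5R$, except with probability $CM^{-1/2}$. From an unsafe state, this inequality fails with probability at least $1/2$. Therefore
\begin{equation}\label{eq:safe}
\PP^*(X_r\text{ is unsafe})\le CM^{-1/2},\qquad r\in\{1,2,3\}.
\end{equation}

\subsection{Nearby states must behave alike}

Let $h=\lfloor\beta\sqrt{T\log M}\rfloor$, where $\beta\in(0,1)$ is a small constant. We choose $M_0$ after $\beta$, so that $h/\sqrt T$ and $R/h$ are as large as needed. A \emph{block} is a set of the form
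\[
\big(h\bv j+\{0,\dots,h-1\}^n\big)\times\{m\},\qquad \bv j\in\ZZ^n_+ ,
\]
and its \emph{level} is $j_\Sigma$. Let $[x]$ be the block that contains the state $x$. For a function $\varphi$ of the state, let $\bar\varphi$ denote its average over a block.

\begin{lemma}\label{lem:smooth}
For each $\gamma\in(0,1/2]$ there are $\beta_\gamma>0$ and $\gamma'\in(0,1/2]$ such that the following holds if $\beta\le\beta_\gamma$. Let $r\in\{1,2\}$, and let $\varphi$ take values in $[0,1]$. If $\EE^*[\varphi(X_{r+1})]\le CM^{-\gamma}$, then $\EE^*[\bar\varphi([X_{r+1}])]\le C'M^{-\gamma'}$.
\end{lemma}

\begin{proof}
Measure time from the start of cycle $r$, and let $T'=\lfloor T/2\rfloor$. Let $a_i(s)$ count the jobs sent to queue $i$ by time $s$. If server $i$ has unused service in $[T',T)$, then the reflection formula gives
\[
1\le S_i[0,T')+\max_{T'<s\le T}\big(S_i[T',s)-a_i(s)-Q_i(0)\big)\le u .
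\]
The binomial variable $S_i[0,T')$ is independent of the maximum, and it takes each value with probability at most $C/\sqrt T$. By \eqref{eq:little}, there is thus no unused service in $[T',T)$, except with probability $CM^{-1/2}$.

Let $\bzeta=\bv S[T',T)$ and $Y_i=Q_i(T')+a_i(T)-a_i(T')$, and put $\widetilde X=(\bv Y-\bzeta,m_{r+1})$. We have shown that $\PP^*(\widetilde X\ne X_{r+1})\le CM^{-1/2}$. Moreover, $\bzeta$ is independent of $(\bv Y,m_{r+1})$. Extend $\varphi$ and $\bar\varphi$ by zero outside the orthant. Then $\EE^*[\varphi(\widetilde X)]\le CM^{-\gamma}$.

Let $d=\beta_\gamma\sqrt{T\log M}\ge h$, and note that $d\in o(T)$ because $M\le\sqrt T$. By Stirling's formula, every integer vector $\bv s$ with $\|\bv s-\EE[\bzeta]\|_\infty\le2d$ satisfies
\[
\PP(\bzeta=\bv s)\ge cT^{-n/2}e^{-Cd^2/T}\ge ch^{-n}M^{-\gamma/2},
\]
provided that $\beta_\gamma$ is small. Suppose that $\|\bzeta-\EE[\bzeta]\|_\infty\le d$. Then every point of $[\widetilde X]$ has the form $(\bv Y-\bv s,m_{r+1})$ for such an $\bv s$, and so
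\[
\bar\varphi([\widetilde X])\le CM^{\gamma/2}\,\EE^*\big[\varphi(\widetilde X)\ \big|\ \bv Y,m_{r+1}\big].
\]
The complementary event has probability at most $CM^{-c\beta_\gamma^2}$. Taking expectations proves the lemma, with $\gamma'=\min\{\gamma/2,c\beta_\gamma^2\}$.
\end{proof}

We apply the lemma twice, and fix $\beta$ small enough for both uses. Call a block \emph{safe} for $\bth$ if more than half of its states are safe. Take $r=2$, and let $\varphi$ be the indicator of the unsafe states. By \eqref{eq:safe}, there is $\gamma_1\in(0,1/2]$ with
\[
\PP^*([X_3]\text{ is unsafe})\le CM^{-\gamma_1}.
\]
Next, let $\varphi(x)=1$ if $x$ is unsafe. Otherwise, let $\varphi(x)$ be the probability that a cycle started from $x$ ends in an unsafe block or has more than $\sqrt T$ unused services. Call a block \emph{good} for $\bth$ if $\bar\varphi\le1/4$. Good blocks are safe. By the last display, \eqref{eq:little} and \eqref{eq:safe}, we have $\EE^*[\varphi(X_2)]\le CM^{-\gamma_1}$. The lemma with $r=1$ now shows that $[X_2]$ is good with probability at least $3/4$, if $M_0$ is large.

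Also, $|W(2T)-W(\tau)|\le\chi+u\le2h$ with probability at least $3/4$. So with probability at least $1/2$, $W(\tau)/h$ is within $n+2$ of a level that contains a good block. The first bound in \eqref{eq:cond} then implies the following property of $\bth$:
\begin{equation}\label{eq:levels}
\text{at least $cR/h$ of the levels $l\le3R/h$ contain a block that is good for $\bth$.}
\end{equation}

\subsection{Counting pairs of blocks}

Let $\mathcal T$ be the set of $\bth\in T\cU$ that satisfy \eqref{eq:levels}. Goodness is defined through one-step transition probabilities, without reference to a steady state, so $\mathcal T$ is a Borel set. We claim that, for finite $B$,
\begin{equation}\label{eq:volume}
\frac{\vol(\mathcal T)}{\vol(T\cU)}\le C\Big(\frac{L^2R^3}{T^2h}\Big)^{(n-1)/2}.
\end{equation}

Take a block of level $l$ that is good for $\bth$. Draw $x=(\bv q,m)$ uniformly from it, and run one cycle. With probability at least $3/4$, the cycle ends in a safe block and has at most $h$ unused services. With probability at least $3/4$, we have $\|\bv S[0,T)-\bth\|_\infty\le h$ and $|\xi[0,T)|\le h$. Hence the following event has probability at least $1/2$:
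\begin{equation}\label{eq:event}
\begin{gathered}
\text{$\bv q+\bv a(x,\omega)-\bth$ is within $2h$, in the supremum norm, of a queue vector}\\
\text{in a block that is safe for $\bth$ and has level within $n+2$ of $l$.}
\end{gathered}
\end{equation}
The only random quantity in this event is $(x,\omega)$, and its law does not depend on $\bth$.

Partition $T\cU$ using cubes of side $R$ in the first $n-1$ coordinates. For a part $\mathcal C$ and a level $l\le3R/h$, define two numbers:
\begin{itemize}
\item $s(\mathcal C,l)$ is the number of blocks with level within $n+2$ of $l$ that are safe for some $\bth\in\mathcal C$;
\item $g(\mathcal C,l)$ is the volume of the set of $\bth\in\mathcal C$ that have a good block of level $l$.
\end{itemize}
For $\bth\in\mathcal C$, both the starting block and the final block in \eqref{eq:event} are among these $s(\mathcal C,l)$ blocks. Given $(x,\omega)$ and the final block, \eqref{eq:event} confines $\bth$ to a volume of at most $(5h)^{n-1}$. Integrating over $\bth$ and summing over the starting blocks gives
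\[
\tfrac12\,g(\mathcal C,l)\le(5h)^{n-1}s(\mathcal C,l)^2 .
\]
Also $g(\mathcal C,l)\le R^{n-1}$. The geometric mean of these two bounds is
\[
g(\mathcal C,l)\le C(Rh)^{(n-1)/2}s(\mathcal C,l).
\]

If a block is safe for two vectors, then some state in it is safe for both, so the vectors are within $10R$ of each other. Hence each block contributes to $s(\mathcal C,l)$ for at most $C$ pairs $(\mathcal C,l)$. There are at most $C2^B(R/h)^n$ blocks at the relevant levels. By \eqref{eq:levels},
\[
c\,\frac Rh\vol(\mathcal T)\le\sum_{\mathcal C,l}g(\mathcal C,l)\le C(Rh)^{(n-1)/2}\,2^B\Big(\frac Rh\Big)^n .
\]
Since $2^B=L^{n-1}$ and $\vol(T\cU)=cT^{n-1}$, this proves \eqref{eq:volume}.

\subsection{Completing the proof}

By \eqref{eq:sqrt} and Lemma~\ref{lem:id}(a), $\cE\ge\cI/2$ when $T_0$ is large and $\epsilon_0$ is small. So it suffices to bound $\cI$.

(a) Let $R=c_*\min\{\cR,1/\epsilon\}$, where $c_*$ is a small constant chosen after $M_0$. If $R<M_0\sqrt T$, then \eqref{eq:sqrt} gives $\cI\ge cR$ for all $\bmu$. Otherwise,
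\[
M_0\le M\le c_*N^{2/3}(\log N)^{1/6}.
\]
This forces $N$ to be large when $c_*$ is small. In particular, $B$ is finite and $T/L^2\ge N^2/4$. Considering the cases $M\ge\sqrt N$ and $M<\sqrt N$ separately, we get
\[
\frac{L^2R^3}{T^2h}\le\frac{CM^3}{N^2\sqrt{\log M}}\le C\max\{c_*^3,\ N^{-1/2}\}.
\]
For small $c_*$, the right side of \eqref{eq:volume} is therefore at most $1-p$. If $T\bmu\notin\mathcal T$, then every steady state has $\cI>R/2$, as required.

(b) Let $R=c_*\min\{T\Lambda^{-1/(n-1)},1/\epsilon\}$. As before, we may assume that $R\ge M_0\sqrt T$. The medians can be chosen so that $\bv b$ takes at most $\Lambda$ values. If some steady state has $\cI\le R/2$, then \eqref{eq:safe} shows that $\bth$ is within $5R$ of one of these values. Such vectors have relative volume at most $C\Lambda(R/T)^{n-1}\le Cc_*^{n-1}$, which is at most $1-p$ for small $c_*$.\qed

\end{document}
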